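# Sharp Thresholds for Finding One Community by Semidefinite Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A random graph with $N$ vertices and bounded average degree $b$ hides a community of about $\kappa N$ vertices. For small $\kappa$ and large $b$, Montanari proved that local algorithms find the community above the signal-to-noise ratio $\lambda=1/e$ and fail below it. He asked whether hierarchies of semidefinite relaxations are more powerful.

We show that the sum-of-squares relaxations of exhaustive search are strictly less powerful, at every level that does not grow with $N$, and we compute their threshold. It depends on the size of the community. As $\kappa$ decreases through the scales $b^{-1},b^{-3/2},b^{-2},\dots$, the threshold takes the successive values
$$4,\quad 3,\quad \tfrac94,\quad 2,\quad \tfrac{16}9,\quad \tfrac53,\quad\dots\ \longrightarrow\ 1 .$$
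Below the threshold, no fixed level recovers the community, and at high fixed levels every optimal solution misses it almost entirely. Above the threshold, a high fixed level recovers almost all of it.

## 1 Introduction

### 1.1 Motivation

A direct way to look for a community is to search for the densest subgraph of a given size. This search takes exponential time, and semidefinite programming (SDP) gives a systematic way to relax it. The relaxations form a hierarchy whose level $D$ has size $N^{O(D)}$.

For the hidden clique problem, higher levels help. Each round of the Lovász–Schrijver hierarchy reduces by a constant factor the size of the cliques that can be found [FK03]. A fixed number of rounds therefore overtakes the threshold $\sqrt{N/e}$ of message passing [DM15].

Montanari [Mon15] studied the analogous problem at bounded degree. For small communities and large degrees, exhaustive search succeeds at every signal-to-noise ratio $\lambda>0$, while local algorithms have their threshold at $1/e$. Section 5 of [Mon15] proposes extending the analysis of [FK03] to this setting, and leaves open whether SDP hierarchies improve on local algorithms.

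### 1.2 Contributions

We answer this question for the sum-of-squares (Lasserre) hierarchy, which is at least as strong as the one in [FK03]. We first let $N\to\infty$, and then let $b\to\infty$ and $\kappa\to0$. The level may depend arbitrarily on $b$ and $\kappa$. Theorem 1 gives the following thresholds.

| Size of the community | SDP hierarchy | Local algorithms |
|---|---|---|
| $b^{-1}\ll\kappa\ll1$ | $4$ | $1/e$ |
| $b^{-3/2}\ll\kappa\ll b^{-1}$ | $3$ | $1/e$ |
| $b^{-2}\ll\kappa\ll b^{-3/2}$ | $9/4$ | $1/e$ |
| $b^{-(m+1)/2}\ll\kappa\ll b^{-m/2}$ | $\lambda_m$ | $1/e$ |
| $\kappa$ below every power of $b$ | $1$ | $1/e$ |

Here, for integers $h\ge1$,
$$\lambda_{2h-1}=\Big(1+\frac1h\Big)^2,\qquad \lambda_{2h}=1+\frac2h,\qquad \lambda_\infty=1. \tag{1}$$

The first row includes the order of limits in Theorem 1(b) of [Mon15], where $b\to\infty$ before $\kappa\to0$. In that row all levels $D\ge2$ have the same threshold, which is $4e\approx10.9$ times that of belief propagation. The last row includes the opposite order of limits.

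For the lower bound, we construct a feasible point that is independent of the community and has a larger objective value than the community whenever $\lambda<\lambda_m$. It satisfies the cardinality constraint exactly. For the upper bound, we give a sum-of-squares certificate showing that this construction is optimal.

### 1.3 Paper outline

Section 2 defines the model and the relaxations. Section 3 derives the numbers $\lambda_m$ from a finite eigenvalue problem. Section 4 states the results, and Section 5 discusses related work. The main proofs are in the appendices.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\mathbf 1_U$ for the indicator vector of $U$, and $x_U=\prod_{i\in U}x_i$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Polynomials in $x$ are always reduced modulo $x_i^2=x_i$. The infinite $d$-regular tree is $\mathbb T_d$. For a finite set $U$ of vertices in a tree, $T(U)$ is the vertex set of the smallest subtree containing $U$.

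## 2 Model definition

Each vertex of $[N]$ belongs to the hidden set $S$ independently with probability $\kappa$. Given $S$, the edges of $G$ are independent. They have probability $a/N$ inside $S$ and $b/N$ elsewhere, with $a>b$. The signal-to-noise ratio is
$$\lambda=\frac{\kappa^2(a-b)^2}{(1-\kappa)b}.$$
We write $\bar c=\kappa(a-b)$ for the excess degree of a vertex of $S$.

We realize $G$ as $G_0\cup G_1$. The graph $G_0\sim G(N,b/N)$ is independent of $S$, and $G_1$ contains each pair inside $S$ independently with probability $(a-b)/(N-b)$. The three adjacency matrices are $A,A_0,A_1$.

Exhaustive search maximizes $\langle x,Ax\rangle$ over $x\in\{0,1\}^N$ with $\sum_i x_i=k$, where $k=\lfloor\kappa N\rfloor$.

**Definition 2.1.** A *feasible point of level $D$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that
$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}p^2\ge0\ \ (\deg p\le D),\qquad \tilde{\mathbb E}\Big[\Big(\sum_ix_i-k\Big)p\Big]=0\ \ (\deg p<2D).$$
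The relaxation $\mathrm{SDP}_D$ maximizes $\tilde{\mathbb E}\langle x,Ax\rangle$ over these points.

A nonnegative function of at most $D$ Boolean variables is the square of a polynomial of degree at most $D$. Therefore
$$\tilde{\mathbb E}p\ge0\quad\text{if $p\ge0$ on the cube and $p$ depends on at most $D$ variables.}\tag{2}$$
We always take $D\ge2$, so that $0\le\tilde{\mathbb E}x_ix_j\le\tilde{\mathbb E}x_i\le1$.

The normalized value and the overlap of a feasible point are
$$\mathrm{Val}=\frac1{\sqrt b}\Big(\frac{\tilde{\mathbb E}\langle x,Ax\rangle}{k}-\kappa b\Big),\qquad \mathrm{Ov}=\frac1{|S|}\sum_{i\in S}\tilde{\mathbb E}x_i .$$
The success probability of a test $T$ in [Mon15] is $\mathbb P(T_i=1\mid i\in S)-\mathbb P(T_i=1\mid i\notin S)$. If $i$ is a uniformly random vertex and we set $T_i=1$ with probability $\tilde{\mathbb E}x_i$, it equals $\mathbb E\,\mathrm{Ov}+O(\kappa)$ as $N\to\infty$.

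We fix $\lambda>0$ and consider a sequence of parameters with $b\to\infty$ and $\kappa\to0$. The symbol $o(1)$ denotes a deterministic quantity, independent of $N$, that vanishes along this sequence. "With high probability" refers to $N\to\infty$ at a fixed, sufficiently late term of the sequence. We write $o_N(N)$ for errors in that inner limit. The sequence is in

- *regime $1$* if $\kappa b\to\infty$;
- *regime $m$*, for $2\le m<\infty$, if $\kappa b^{m/2}\to0$ and $\kappa b^{(m+1)/2}\to\infty$;
- *regime $\infty$* if $\kappa b^{j}\to0$ for every $j$.

## 3 Phase transitions via equitable partitions

Throughout this section $s=\sqrt{\lambda_m}$.

### 3.1 An eigenvalue problem

For $m=2h$, define on $0\le j\le h$
$$u_j=\frac{1-(s-1)j}{1-(s-1)h},\qquad v_j=(-1)^{h-j}\,\frac{1+(s+1)j}{1+(s+1)h}.$$
Since $(s^2-1)h=2$, the two denominators are positive, and
$$u_h=v_h=1,\qquad u_{h-1}=s+2,\qquad v_{h-1}=s-2,\qquad u_j>1>|v_j|\quad(j<h).\tag{3}$$

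We now describe a partition of $\mathbb T_d$, for large $d$, into classes $0,\dots,n$. A vertex of class $i$ has exactly $Q_{ij}$ neighbors of class $j$. Class $0$ is a dense set, and class $j$ lies at distance $j$ from it. Put $\rho=1+\lfloor s\sqrt{d-1}\rfloor$ and
$$Q_{00}=\rho,\quad Q_{01}=d-\rho,\qquad Q_{n,n-1}=\rho',\quad Q_{nn}=d-\rho',$$
$$Q_{j,j-1}=1,\quad Q_{j,j+1}=d-1\qquad(0<j<n).$$
All other entries vanish. We take $(n,\rho')=(h,1)$ for $m=2h-1$, and $(n,\rho')=(h+1,\rho)$ for $m=2h$. For $m=\infty$ we take $\rho'=1$ and any $n$.

The chain $Q/d$ is reversible. Detailed balance shows that its stationary law $\pi$ satisfies
$$\pi_0\le\frac{\rho'}{(d-\rho)(d-1)^{n-1}}.\tag{4}$$
For finite $m$, the right side is $O(d^{-(m+1)/2})$.

**Lemma 3.1.** *Apart from the simple eigenvalue $d$, the eigenvalues of $Q$ lie in $[-2\sqrt{d-1},2\sqrt{d-1}]$.*

*Proof.* Subtract consecutive rows of the equation $Q\phi=\mu\phi$. This gives a tridiagonal eigenvalue equation for the differences $\phi_{j+1}-\phi_j$. Its matrix is similar to $\sqrt{d-1}\,M$, where
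$$M=P+s'e_0e_0^{\mathsf T}-y\,e_{n-1}e_{n-1}^{\mathsf T},\qquad s'=\frac{\rho-1}{\sqrt{d-1}}\le s,\qquad y=\frac{\rho'-1}{\sqrt{d-1}},$$
and $P$ is the adjacency matrix of the path $0,\dots,n-1$. We show that $\|M\|\le2$.

For $m=\infty$, $M$ is nonnegative with row sums at most $2$. For $m=2h-1$, it is nonnegative and increasing in $s'$. At $s'=s$ it has the positive eigenvector $(h-j)_j$ with eigenvalue $2$.

For $m=2h$ we have $y=s'$. Reflecting the path and alternating signs shows that the spectrum is symmetric about zero. At $s'=s$, (3) shows that $u$ is a positive eigenvector with eigenvalue $2$, so $\|M\|=2$ by Perron–Frobenius. Finally, $\|M\|$ is convex in $s'$ and is at most $2$ at $s'=0$. ∎

### 3.2 The dual solution

**Lemma 3.2.** *Let $m<\infty$, $p=\lfloor(m-1)/2\rfloor$ and $q=m-1-p$. There are sequences $(f_j)_{j\ge0}$ and $(g_j)_{j\ge0}$, positive for $j\le p$ and $j\le q$ respectively and zero afterwards, such that*
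$$sf_0+f_1=2g_0,\qquad f_{j-1}+f_{j+1}=2g_j\quad(1\le j\le q),$$
$$sg_0+g_1=2f_0,\qquad g_{j-1}+g_{j+1}=2f_j\quad(1\le j\le p).$$

*Proof.* For $m=2h-1$, take $f_j=g_j=(h-j)_+$.

For $m=2h$, take $f=u-v$ and $g=u+v$ on $0\le j\le h$. We have $su_0+u_1=2u_0$ and $sv_0+v_1=-2v_0$. For $0<j<h$ we have $u_{j-1}+u_{j+1}=2u_j$ and $v_{j-1}+v_{j+1}=-2v_j$. Positivity and the remaining equation $f_{h-1}=4=2g_h$ follow from (3). ∎

### 3.3 Algorithmic interpretation

Lemma 3.1 describes a set of density about $d^{-(m+1)/2}$ and internal degree about $s\sqrt d$ that creates no outlying eigenvalue. We will show that no fixed level can exclude such a set. Superposing independent copies gives larger densities.

Lemma 3.2 gives two test vectors, supported within distances $p$ and $q$ of a candidate set. They exclude internal degree above $s\sqrt b$, provided their components along the constant vector can be neglected. The relative error from these components is $\kappa b^{(p+q+1)/2}=\kappa b^{m/2}$. Thus each factor $b^{-1/2}$ in $\kappa$ lets the certificate use one more layer.

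## 4 Rigorous results

### 4.1 Local algorithms

For comparison, we record that local algorithms succeed above $1/e$ in every regime. This is a routine extension of [DM15, Mon15, HWX18], proved in Appendix A. Their failure below $1/e$ is shown in [Mon15].

**Proposition 4.1.** *If $\lambda>1/e$, there is a local algorithm, with radius independent of $N$, whose output satisfies $\limsup_{N}\mathbb E|\widehat S\triangle S|/k=o(1)$.*

### 4.2 Semidefinite relaxations

Set $D_1=2$, $D_m=b^{m+1}$ for $2\le m<\infty$, and $D_\infty=2^b$.

**Theorem 1.** *Consider a sequence in regime $m\in\{1,2,\dots,\infty\}$, and any levels $D=D(b,\kappa)\ge2$. The following hold with high probability.*

*(a) There is a feasible point with $\mathrm{Val}\ge\sqrt{\lambda_m}-o(1)$. It is a function of $G_0$ alone, and so is independent of $S$.*

*(b) If $\lambda<\lambda_m$, every maximizer of $\mathrm{SDP}_D$ has overlap bounded away from one:*
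$$\mathrm{Ov}^2\le\frac{2-\sqrt{\lambda_m}}{2-\sqrt\lambda}+o(1).$$
*If also $D\ge D_m$, every maximizer has $\mathrm{Ov}=o(1)$.*

*(c) If $\lambda>\lambda_m$ and $D\ge D_m$, every maximizer has $\mathrm{Ov}=1-o(1)$.*

*(d) If $D\ge D_m$, the optimal value is $\mathrm{Val}=\max(\sqrt\lambda,\sqrt{\lambda_m})+o(1)$.*

By (a) and (d), for $\lambda<\lambda_m$ and $D\ge D_m$ there is an asymptotically optimal solution that carries no information about $S$.

The main tool for (a) converts a process on the tree into a pseudo-expectation on a graph.

**Definition 4.2.** An automorphism-invariant random element $x$ of $\{0,1\}^{\mathbb T_d}$ is *admissible* if it has the following properties.

1. Conditionally on some random element $\omega$, the $x_v$ are independent, with variances bounded below by a positive constant.
2. There are $\theta<(d-1)^{-1/2}$ and constants $C_n$ such that, for every $n$-element set $U$, the joint cumulant of $(x_v)_{v\in U}$ is at most $C_n\theta^{|T(U)|}$ in absolute value.

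**Lemma 4.3.** *Let $d\ge3$ and let $x$ be admissible, with $\mathbb Ex_v=\kappa$ and $\mathbb Ex_ux_v=\tau$ on edges. For all $D\ge 1$ and $\delta>0$ there are $g_0$ and $C_0$ with the following property.*

*Every finite or countable $d$-regular graph $H$ of girth at least $g_0$ carries a linear functional $\mathcal L$ on polynomials with $\mathcal L1=1$, $\mathcal Lx_v=\kappa$, and $|\mathcal Lx_ux_v-\tau|\le\delta$ on edges. Moreover, for $\deg p\le D$ and every finite vertex set $V_0$,*
$$\mathcal L p^2\ge0,\qquad \mathcal L\Big[\Big(\sum_{v\in V_0}(x_v-\kappa)\Big)^2p^2\Big]\le C_0|V_0|\,\mathcal Lp^2 .\tag{5}$$

No randomness or expansion of $H$ is assumed. The proof is in Section B.1.

## 5 Discussion and related work

**Local algorithms.** Hajek, Wu and Xu [HWX18] extended the threshold $1/e$ to sublinear communities. Sohn and Wein [SW25] proved the same threshold for low-degree polynomials. Theorem 1 does not decide whether some other efficient algorithm works below $1/e$.

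**Spectral bounds.** On a $d$-regular Ramanujan graph, the expander mixing lemma bounds the excess internal degree of a set by $2\sqrt{d-1}$. For sets of density $\kappa$, Kahale [Kah95] bounded the internal degree by
$$(1+\sqrt{d-1})\Big(1+O\Big(\frac{\log d}{\log(1/\kappa)}\Big)\Big).$$
Our certificate uses his idea of test vectors that depend on the distance to the set. The factor $\sqrt{\lambda_m}$ is the sharp large-degree form of his correction term.

Equitable partitions with Ramanujan quotients were proposed as obstructions to certification by Bandeira, Banks, Kunisky, Moore and Wein [BBK+21]. Kunisky and Yu [KY24] developed this idea. Assuming a hardness conjecture, they showed that Kahale's limiting bound is optimal among efficient certificates for an infinite family of degrees. Our lower bound is unconditional, concerns the hierarchy, and covers the intermediate densities.

**Semidefinite relaxations.** Hajek, Wu and Xu [HWX16] analyzed the basic SDP for exact recovery of one community. For small communities their conditions match up to constant factors. Lower bounds at higher levels, for planted clique [BHK+19] and densest subgraph [JPRX23], concern growing degrees and lose factors that diverge with $N$.

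At bounded degree, Mohanty, Raghavendra and Xu [MRX20] treated Max-Cut at level two. Kothari, Potechin and Xu [KPX24] treated independent set at every fixed level, losing a factor of order $D^4$. Separating the hierarchy from local algorithms requires a bound whose constant does not deteriorate with $D$. The separation contrasts with the case of two equal communities, where the basic SDP is nearly optimal at large degree [MS16].

Our proof of Lemma 4.3 truncates cumulants, in the spirit of the connected truncation of [JPR+21]. It borrows the diagram formula for Wick polynomials [GS86], Haagerup's norm estimate on trees [Haa79], and the localization method for many-body Schrödinger operators [CFKS87].

**Scope.** Theorem 1 concerns relaxations of exhaustive search. It does not cover programs with added constraints on local statistics [BMR21], further processing of a maximizer, or levels growing with $N$. When $\kappa$ is of exact order $b^{-m/2}$ with $m\ge2$, the proof gives failure below $\lambda_m$ and success above $\lambda_{m-1}$. We do not compute the crossover.

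## Appendix A. Proof of Proposition 4.1

It suffices to work on the two-type Poisson tree that is the local limit of $G$ [Mon15]. A vertex outside $S$ has $\mathrm{Poisson}(b)$ children, each in $S$ with probability $\kappa$. A vertex in $S$ has, in addition, $\mathrm{Poisson}(\bar c)$ children in $S$. Note that $\bar c\sim\sqrt{\lambda b}$.

Define messages
$$z^{(t+1)}=b^{-1/2}\Big(\sum_{\text{children }i}\phi_t(z_i^{(t)})-M_t\Big),$$
where $M_t$ is the mean of the sum for a parent outside $S$. We take $\phi_0=1$. Each later $\phi_t$ is bounded and continuous, with $\mathbb E\phi_t(Z)^2=1$ for $Z\sim\mathsf N(0,1)$.

By induction and the central limit theorem for Poisson sums, $z^{(t)}$ converges in law to $\mathsf N(0,1)$ outside $S$ and to $\mathsf N(\sqrt{\mu_t},1)$ in $S$. Here $\mu_1=\lambda$ and $\sqrt{\mu_{t+1}}=\sqrt\lambda\,\mathbb E\phi_t(Z+\sqrt{\mu_t})$.

Fix $\lambda'\in(1/e,\lambda)$. Taking $\phi_t(z)$ proportional to $\min(e^{\sqrt{\mu_t}z},L_t)$ with $L_t$ large gives $\mu_{t+1}\ge\lambda'e^{\mu_t}$. Thus $\mu_t\to\infty$, and some local test has both error probabilities below any prescribed constant.

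We now amplify this test. Suppose its false negative rate is at most $1/4$, and let $p$ be the probability that it accepts a child of a vertex outside $S$. The new test accepts a vertex if at least $bp+\bar c/2$ of its children are accepted. By Chebyshev's inequality, the new false negative rate is $O(p+b^{-1/2})$.

If $p$ is below a small constant and $b$ is large, the new false positive rate is at most $p^2$. For $p\ge b^{-2}$ this follows from Bernstein's bound $\exp(-\bar c^2/(8bp+2\bar c))$. For $p<b^{-2}$ it follows from $\mathbb P(\mathrm{Poisson}(bp)\ge4)\le(bp)^4$.

Each round therefore replaces $p$ by at most $\kappa+p^2$. After finitely many rounds $p\le2\kappa$. One more round gives false positive rate at most $4\kappa^2$ and false negative rate $o(1)$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 4.3

We truncate the cumulants of the process and copy them to $H$. The resulting moment matrix may have negative directions, and we remove them by adding a correction to the cumulants. In this subsection, $X$ and $Y$ denote vertex sets of size at most $D$.

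#### Step 0: cumulants and tensor norms

Let $c(U)$ be real numbers indexed by nonempty finite vertex sets, with $c(U)=0$ for $|U|>2D$. Define
$$\mathcal Lx_U=\sum_{\{U_1,\dots,U_j\}\text{ partition of }U}\ \prod_i c(U_i).$$
Let $\mathsf C(v_1,\dots,v_n)$ be the joint cumulant of $x_{v_1},\dots,x_{v_n}$ under $\mathcal L$. For distinct vertices it equals $c(\{v_1,\dots,v_n\})$. In general it is a polynomial in the $c(U)$, whose form depends only on which vertices coincide. Each of its monomials $\prod_ic(U_i)$ has two properties.

**(P1)** The sets $U_i$ cover the listed vertices and form a connected hypergraph. Indeed, split these vertices into two parts and set $c(U)=0$ whenever $U$ meets both. Then $\mathcal L$ factorizes, and the cumulant vanishes.

**(P2)** A vertex $v$ that is listed once lies in exactly one $U_i$. Indeed, multiplying all $c(U)$ with $v\in U$ by a scalar multiplies the cumulant by that scalar.

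The Wick polynomial ${:}x_X{:}$ is the coefficient of $\prod_{v\in X}z_v$ in the formal series $e^{\langle z,x\rangle}/\mathcal Le^{\langle z,x\rangle}$. It equals $x_X$ plus monomials on proper subsets of $X$. So these polynomials form a basis in degree at most $D$.

Multiplying the generating series gives the *diagram formula*. The value of $\mathcal L$ on a product of Wick polynomials is a sum over partitions of the disjoint union of their index sets. Only partitions with no block inside a single factor occur, and each contributes the product of the cumulants of its blocks. In particular,
$$W(X,Y):=\mathcal L[{:}x_X{:}\,{:}x_Y{:}]=\sum_{\{(X_i,Y_i)\}}\prod_i\mathsf C(X_i,Y_i).\tag{6}$$
Here the nonempty sets $X_i$ partition $X$, the nonempty sets $Y_i$ partition $Y$, and $\mathsf C(X_i,Y_i)$ is the cumulant of the concatenated list. If $p=\sum_Xf_X\,{:}x_X{:}$, then $\mathcal Lp^2=\langle f,Wf\rangle$.

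A *tensor* is a function of a tuple of vertices. Splitting its positions into two nonempty groups, left and right, turns it into a matrix, called a *flattening*. Let $\|F\|_*$ be the maximum of $\sup|F|$ and the norms of all flattenings of $F$.

Suppose that $F$ and $F'$ share a position, and consider their pointwise product. For a split that puts positions of $F$ on both sides,
$$\|FF'\|_{\rm split}\le\|F\|_{\rm split}\,\|F'\|_*.\tag{7}$$
To see this, suppose first that $F'$ also has positions on both sides. Then the product is a submatrix of a Kronecker product. If instead $F'$ lies on one side, sum its square over the positions it does not share with $F$. The result is at most $\|F'\|_*^2$, which again gives (7).

Every split of $FF'$ splits at least one of the two factors. Hence $\|FF'\|_*\le\|F\|_*\|F'\|_*$.

View $c$ as a family of symmetric tensors that vanish on tuples with repetitions, and let $\|c\|_*$ be the largest of their norms. The equality tensor $\mathbf 1\{v_1=v_2\}$ has norm one, and it can be used to impose any pattern of coincidences.

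By (P1), the tensors $\mathsf C$ of order at most $2D+2$ are therefore bounded and Lipschitz functions of $c$, in the norm $\|\cdot\|_*$, on bounded sets. By (6), $W$ is a bounded sum of submatrices of Kronecker products of their flattenings. So $W$ is also bounded and Lipschitz in $c$, in operator norm. None of these bounds depends on the vertex set.

#### Step 1: truncation on the tree

Let $c_{\mathbb T}$ consist of the cumulants of the process on sets of size at most $2D$. Let $W_{\mathbb T}$ be the corresponding matrix (6).

Classify tuples by their pairwise distances. The number of classes whose spanned subtree has $j$ vertices is polynomial in $j$. We claim that every flattening of the indicator of such a class has norm at most $Cj(d-1)^{j/2}$.

Let $T_L$ and $T_R$ be the subtrees spanned by the left and right vertices. Suppose they intersect. The row and column sums are at most $C(d-1)^{j-|T_L|}$ and $C(d-1)^{j-|T_R|}$. Since $|T_L|+|T_R|\ge j$, the Schur test gives the claim.

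Otherwise they are joined by a path of length $i=j+1-|T_L|-|T_R|$. The flattening is then entrywise at most $E_LA^{(i)}E_R^{\mathsf T}$. Here $A^{(i)}$ is the distance-$i$ matrix of $\mathbb T_d$, and $E_L,E_R$ send a tuple to its endpoint of the path. Counting tuples gives $\|E_L\|^2\le C(d-1)^{|T_L|}$, and similarly for $E_R$. The standard bound $\|A^{(i)}\|\le(i+1)(d-1)^{i/2}$ proves the claim.

Since $\theta\sqrt{d-1}<1$, summing over classes shows that $\|c_{\mathbb T}\|_*<\infty$. It also shows that
$$c_0(U):=c_{\mathbb T}(U)\,\mathbf 1\{\operatorname{diam}U\le R\}$$
converges to $c_{\mathbb T}$ in this norm as $R\to\infty$.

Next we bound $W_{\mathbb T}$ from below. Let $p=\sum f_X\,{:}x_X{:}$ have degree $n$. Condition on $\omega$ and expand $p$ in the orthogonal products of the variables $x_v-\mathbb E[x_v\mid\omega]$. The coefficients of degree $n$ are unchanged, so
$$\sum_{|X|=n}f_X^2\le C\,\mathbb Ep^2.$$
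Since $W_{\mathbb T}$ is bounded, removing the Wick terms of degree $n$ leaves a polynomial with second moment at most $C'\,\mathbb Ep^2$. Induction on $n$ gives $W_{\mathbb T}\succeq2\zeta I$ for some $\zeta\in(0,1)$.

Fix $R\ge1$ so large that the matrix $W_0$ defined by $c_0$ satisfies
$$W_0\succeq\zeta I\quad\text{on }\mathbb T_d.\tag{8}$$

#### Step 2: a correction on sets of bounded diameter

If the girth is large, balls of any prescribed radius in $H$ are isometric to balls in $\mathbb T_d$. By invariance, $c_0$ is therefore defined on $H$. We use the notation $\mathsf C_0$ and $W_0$ on $H$ as well.

Put $R'=2DR$. By (P1), $\mathsf C_0$ vanishes on lists of length at most $2D$ and diameter greater than $R'$. Hence $W_0(X,Y)\neq0$ only if each of $X,Y$ lies in the $R'$-neighborhood of the other. The absolute row sums of $W_0$ are thus at most a constant $\Lambda$ that does not depend on $H$.

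Fix an integer $\ell\ge\max(R',9DR'\Lambda/\zeta)$. From now on, constants $C$ may depend on the process and on $D,R,\ell$, but not on $H$.

For $r\ge\ell$, let $W_0^{(r)}$ be the restriction of $W_0$ to nonempty sets of diameter at most $r$. Assume that the girth is large compared with $r$, so that $T(X)$ is defined for these sets. Define diagonal matrices
$$\chi_\circ(X)=\Big(1-\frac{|T(X)|}{\ell}\Big)_+^{1/2},\qquad \chi_v(X)=\frac{\mathbf 1\{v\in T(X)\}}{\max(|T(X)|,\ell)^{1/2}}\quad(v\in V(H)).$$
Their squares sum to the identity.

If $W_0(X,Y)\ne0$, then $|T(X)\triangle T(Y)|\le2DR'$. With $z$ ranging over $\circ$ and the vertices, it follows that
$$0\le1-\sum_z\chi_z(X)\chi_z(Y)\le\frac12\sum_z\big|\chi_z(X)^2-\chi_z(Y)^2\big|\le\frac{3DR'}{\ell}.$$
The Schur test gives
$$\Big\|W_0^{(r)}-\sum_z\chi_zW_0^{(r)}\chi_z\Big\|\le\frac\zeta3.\tag{9}$$

All sets in the support of $\chi_v$ lie in one ball of radius $r$. So (8) gives $\chi_vW_0^{(r)}\chi_v\succeq\zeta\chi_v^2$. For the remaining term, put
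$$\varphi(t)=(\zeta-t)_+,\qquad K_1=\chi_\circ\,\varphi(W_0^{(\ell)})\,\chi_\circ .$$
Then $\chi_\circ W_0^{(r)}\chi_\circ+K_1\succeq\zeta\chi_\circ^2$. The matrix $K_1$ does not depend on $r$, and its norm is at most $\Lambda+1$.

Each row of $K_1$ has Euclidean norm at most $\eta$, where
$$\eta^2=\sup_X\ \varphi(W_0^{(\ell)})^2(X,X).$$
We claim that $\eta\to0$ as the girth grows, uniformly in $H$. Approximate $\varphi^2$ uniformly on $[-\Lambda,\Lambda]$ by a polynomial. For large girth, the diagonal entries of that polynomial in $W_0^{(\ell)}$ equal their values on the tree. On the tree, $\varphi(W_0^{(\ell)})=0$ by (8). This proves the claim.

Let $K$ be obtained from $K_1$ by setting to zero the entries with $X\cap Y\neq\emptyset$. This changes boundedly many entries in each row, so $\|K-K_1\|\le C\eta$. Together with (9), this shows that for each fixed $r\ge\ell$ and sufficiently large girth,
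$$W_0^{(r)}+K\succeq\frac\zeta3I.\tag{10}$$
The matrix $K$ is symmetric and is supported on sets of diameter at most $\ell$. It has norm at most $C$ and row norms at most $\eta$.

#### Step 3: adding the correction to the cumulants

We define $\mathcal L$ by the array $c=c_0+c'$, where
$$c'(U)=\sum_{\{X,Y\}:\ X\sqcup Y=U}K(X,Y).$$
Then $\mathcal Lx_v=\kappa$, and $|\mathcal Lx_ux_v-\tau|\le\eta$ on edges.

As a tensor, $c'$ is a sum of boundedly many *bridges*. A bridge is the matrix $K$ evaluated on two complementary groups of positions. When the vertex at any one position is fixed, the squared entries of a bridge sum to at most $C\eta^2$.

We use the following observation.

> **(P3)** Suppose a tensor has this square-sum bound, and vanishes unless two given positions hold vertices within distance $\ell$. Then every flattening that separates these two positions has norm at most $C\eta$.

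Indeed, divide the matrix into blocks according to those two vertices. Each block has Hilbert–Schmidt norm at most $C\eta$. Each block row and block column has boundedly many nonzero blocks.

By (P3), a flattening that splits either group of a bridge has norm at most $C\eta$. The flattening that separates its two groups has norm at most $C\|K\|$. Therefore $\|c\|_*\le C$, and Step 0 gives
$$\|W\|\le C.\tag{11}$$

We next show that, as matrices indexed by nonempty sets,
$$\|\mathsf C-\mathsf C_0-K\|\le C\eta.\tag{12}$$
On disjoint pairs $(X,Y)$, the difference $\mathsf C-\mathsf C_0$ equals $c'(X\cup Y)$. This is $K(X,Y)$ plus bridges with a split group, and the latter have norm at most $C\eta$.

On intersecting pairs, the difference is a bounded sum of connected products, each containing a bridge. That bridge contains a vertex of $X\cap Y$. Otherwise, by (P2), it would meet no other factor, contradicting (P1). This vertex occupies one left and one right position. Multiply the bridge by the equality tensor on these two positions and apply (P3). Then attach the other factors one at a time, in a connected order, using (7). This proves (12).

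#### Step 4: positivity

Let $J$ be a large integer and put $r_j=3^j\ell$. For $0\le j<J$, call $X$ *$j$-good* if no distance between two of its vertices lies in $(r_j,r_{j+1}]$. Such a set splits uniquely into *clusters* of diameter at most $r_j$, at mutual distance greater than $r_{j+1}$. Let $P_j$ be the coordinate projection onto $j$-good sets.

Define a matrix $W_j^\sharp$ on $j$-good sets as follows. If $X$ and $Y$ have clusters $X^1,\dots,X^n$ and $Y^1,\dots,Y^n$, put
$$W_j^\sharp(X,Y)=\sum_{\sigma\in\mathfrak S_n}\prod_{i=1}^n(W_0+K)(X^i,Y^{\sigma(i)}).$$
If their numbers of clusters differ, put $W_j^\sharp(X,Y)=0$. The block with $n$ clusters is a compression of $(W_0^{(r_j)}+K)^{\otimes n}$ to orthonormal symmetric tensors. So (10) gives $W_j^\sharp\succeq(\zeta/3)^DP_j$. We claim that
$$\|P_jWP_j-W_j^\sharp\|\le C_J\,\eta.\tag{13}$$

By (12), replacing every $\mathsf C$ in (6) by $\mathsf C_0+K$ costs at most $C\eta$. Expand the products. List each set in a fixed order, and divide rows and columns according to which positions form the clusters. This produces boundedly many submatrices of Kronecker products.

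In a nonzero factor $K(X_i,Y_i)$, each argument lies inside one cluster. Consider a term in which $X_i$ is a proper subset of its cluster. Then $X_i$ lies within distance $r_J$ of a vertex in the left argument of another factor.

Such a term is a submatrix of $\Pi(K\otimes I)(I\otimes M)$, where $\|M\|\le C$ and the projection $\Pi$ imposes this proximity. The matrix $\Pi(K\otimes I)$ is block diagonal in its second factor, and each block consists of at most $C_J$ rows of $K$. Its norm is therefore at most $C_J\eta$. The same argument applies to $Y_i$.

In the remaining terms, every factor $K$ joins two whole clusters. Each nonzero factor $\mathsf C_0$ has diameter at most $R'$, so it meets one cluster on each side. Since $r_j+2R'\le r_{j+1}$, two such factors that meet the same cluster on one side also meet the same cluster on the other side. They therefore match the remaining clusters bijectively. Summing them by (6) gives a factor $W_0$ for each matched pair. This proves (13).

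Now let $f$ be finitely supported. Each set fails to be $j$-good for at most $D^2$ values of $j$. Hence some $j$ satisfies $\|f-P_jf\|^2\le D^2\|f\|^2/J$. For this $j$,
$$\langle f,Wf\rangle\ge\big((\zeta/3)^D-C_J\eta\big)\|P_jf\|^2-\frac{2D\|W\|}{\sqrt J}\|f\|^2 .$$
The bound (11) does not depend on $J$. We choose first $J$ and then the girth sufficiently large, and obtain
$$W\succeq\tfrac12(\zeta/3)^DI.\tag{14}$$
This gives the first inequality in (5).

For the second, apply the diagram formula to $\mathcal L[{:}x_v{:}\,{:}x_{v'}{:}\,{:}x_X{:}\,{:}x_Y{:}]$ and sum over $v,v'\in V_0$. No block lies inside a single factor. So every block has a flattening that puts its $X$-positions on the left and its $Y$-positions on the right. Summing over $v$ or $v'$ contracts one position with $\mathbf 1_{V_0}$, which costs a factor $|V_0|^{1/2}$ in norm. The resulting quadratic form is at most $C|V_0|\|f\|^2$, and (14) completes the proof. ∎

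### B.2 Removing atypical vertices

**Lemma B.1.** *Consider $G(n,\mu/n)$, where $\mu$ converges to a sufficiently large constant as $n\to\infty$. With high probability, its vertices split into sets $B$ and $U$ with the following properties.*

1. *$\sum_{i\in B}(\deg i+\mu)\le n\mu^{-10}$.*
2. *The edges meeting $B$ can be oriented with all out-degrees at most $3$.*
3. *All degrees in the subgraph induced by $U$ lie in $[\mu-\mu^{2/3}-3,\ \mu+\mu^{2/3}]$.*
4. *The adjacency matrix $A_U$ of this subgraph satisfies $\|A_U-\frac\mu n\mathbf 1_U\mathbf 1_U^{\mathsf T}\|\le(2+o_\mu(1))\sqrt\mu$.*

*Proof.* With high probability, every set of $j$ vertices with $1\le j\le n/(2\mu^2)$ spans fewer than $2j$ edges. Indeed, the union bound is $\sum_j(e^3\mu^2j/(16n))^j$, which tends to zero.

Let $B_0$ be the set of vertices with $|\deg i-\mu|>\mu^{2/3}$. Poisson tail bounds and the law of large numbers give $\sum_{i\in B_0}(\deg i+\mu)\le ne^{-\Omega(\mu^{1/3})}$.

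Starting from $B_0$, repeatedly add a vertex with at least four neighbors in the current set. Call the final set $B$. If $|B_0|$ vertices were added, we would obtain a set of size $2|B_0|$ spanning at least $4|B_0|$ edges. Hence $|B|\le2|B_0|$, which gives properties 1 and 3.

The set $B$ together with its neighbors has size below $n/(2\mu^2)$. So each of its subgraphs has a vertex of degree at most three. This gives property 2.

For property 4, let $H$ be the centered adjacency matrix divided by $\sqrt\mu$. We use two results of [BGBK20]. By their Theorem 2.5, the nonbacktracking matrix of $H$ has spectral radius at least $1+\epsilon$ with probability at most $Cn^{3-c\sqrt\mu\log(1+\epsilon)}$, for universal $C,c>0$. By their Lemma 4.1, a real $z$ with $|z|>1$ is an eigenvalue of that matrix exactly when
$$\mathcal M(z)=\operatorname{diag}\Big(1+\sum_j\frac{H_{ij}^2}{z^2-H_{ij}^2}\Big)-\Big(\frac{zH_{ij}}{z^2-H_{ij}^2}\Big)_{i,j}$$
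is singular.

Take $\epsilon=\mu^{-1/4}$. Since $\mathcal M(z)\to I$ as $|z|\to\infty$, continuity gives $\mathcal M(\pm(1+\epsilon))\succeq0$ with high probability.

For $i\in U$ we have $\sum_jH_{ij}^2=1+o_\mu(1)$ and $\sum_j|H_{ij}|^3=o_\mu(1)$. The principal submatrices on $U$ are therefore $2I\mp H_U/(1+\epsilon)$, up to an error of norm $o_\mu(1)$. Thus $\|H_U\|\le2+o_\mu(1)$. ∎

Below, $B$ and $U$ refer to this decomposition of $G_0$. They are independent of $S$.

### B.3 Proof of Theorem 1(a)

Put $d=\lfloor b+b^{2/3}\rfloor$, $s=\sqrt{\lambda_m}$ and $\epsilon=1/d$. Take $Q$ and $\pi$ from Section 3.1. By (4), $\pi_0=o(\kappa)$ and $\pi_0=O(1/d)$. In regime $\infty$, we choose $n$ large enough for these bounds to hold.

#### The process on the tree

We first define a reference law for the state of a vertex. Choose a class $i\sim\pi$. Then label the $d$ incident edges uniformly at random, using each label $j$ exactly $Q_{ij}$ times.

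The *port* of the vertex at an edge is the pair $z=(i,j)$ formed by its class and that label. It has law $\nu(i,j)=\pi_iQ_{ij}/d$. This law is invariant under the reversal $\bar z=(j,i)$.

On every finite subtree, weight the product of the reference laws by one factor
$$\psi(z,z')=\epsilon+(1-\epsilon)\frac{\mathbf 1\{z'=\bar z\}}{\nu(z)}$$
per edge, where $z,z'$ are the two ports of that edge. The kernel $\psi$ has mean one in each variable. So these probability measures are consistent, and they define an invariant field on $\mathbb T_d$. Across an edge, the indicators of class $0$ have covariance
$$\gamma=(1-\epsilon)\pi_0\Big(\frac\rho d-\pi_0\Big)=(s-o(1))\frac{\pi_0}{\sqrt b}.$$

Let $\omega$ consist of $L=\lfloor\kappa/\pi_0\rfloor$ independent copies of the field. Set $y_v=1$ if $v$ has class $0$ in some copy, and $y_v=0$ otherwise. Then $(1-o(1))\kappa\le\mathbb Ey_v\le\kappa$. Across an edge,
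$$\operatorname{Cov}(y_u,y_v)=\big((1-\pi_0)^2+\gamma\big)^L-(1-\pi_0)^{2L}\ge(s-o(1))\frac{\kappa}{\sqrt b}.$$

Given $\omega$, draw the $x_v$ independently. Their mean is $1-\epsilon$ when $y_v=1$, and $\epsilon'$ when $y_v=0$. Choose $\epsilon'$ so that $\mathbb Ex_v=\kappa$. Then $0<\epsilon'=o(1)$, and on edges
$$\mathbb Ex_ux_v\ge\kappa^2+(s-o(1))\frac{\kappa}{\sqrt b}.\tag{15}$$

#### Admissibility

The first property in Definition 4.2 holds by construction. For the second, start with one copy of the field. Integrating out the interior of a path of length $j$ leaves a kernel $\psi_j$ between the two end ports. On functions of $\nu$-mean zero, each additional step acts by $(1-\epsilon)\mathcal B/(d-1)$, where
$$(\mathcal B\phi)(i,i')=F(i')-\phi(i',i),\qquad F(i)=\sum_lQ_{il}\,\phi(i,l).$$

Suppose that $\mathcal B\phi=\xi\phi$, where $\phi\ne0$ has mean zero and $|\xi|>\sqrt{d-1}$. Then
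$$(\xi^2-1)\phi(i,i')=\xi F(i')-F(i).$$
It follows that $F\ne0$, that $\sum_i\pi_iF(i)=0$, and that $QF=(\xi+(d-1)/\xi)F$. This contradicts Lemma 3.1. Consequently
$$\|\psi_j-1\|_\infty\le C\theta^j,\qquad\theta=\frac{1-\epsilon/2}{\sqrt{d-1}}.$$
For $L$ copies the kernels multiply, so the same bound holds with a different constant.

Given a finite set $X$, cut its spanned subtree at the vertices of $X$ and at the branch points. This gives at most $2|X|$ paths, whose lengths $j_i$ sum to $|T(X)|-1$. The states at their endpoints have density $\prod_i(1+\Delta_i)$, where $\Delta_i=\psi_{j_i}-1$.

The cumulant of $(x_v)_{v\in X}$ is thus a polynomial in the $\Delta_i$, taken from a finite list for each value of $|X|$. Regard each $\Delta_i$ as a variable in the space of kernels with mean zero in each argument. If one $\Delta_i$ is zero, the density factorizes across a nontrivial split of $X$, and the cumulant vanishes.

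Every monomial therefore involves every $\Delta_i$. So the cumulant is at most $C_{|X|}\prod_i\theta^{j_i}$ in absolute value, and the process is admissible.

#### Passing to the graph

Apply Lemma 4.3 with $2D$ in place of $D$ and with $\delta=\kappa/b$. Let $g_0$ and $C_0$ be the resulting constants.

Reserve the last $n_0=\lceil N^{2/3}\rceil$ vertices, and let $V_0$ consist of the others. Keep the edges of $G_0$ inside $U\cap V_0$, and delete one edge from each cycle shorter than $g_0$. The expected number of such cycles is bounded in $N$. By Lemma B.1, the resulting graph on $V_0$ has maximum degree at most $d$, and has $(b-o(1))N/2$ edges with high probability.

Attach infinite trees to make this graph $d$-regular. Lemma 4.3 gives a functional $\mathcal L$, which we restrict to the variables in $V_0$.

#### The cardinality constraint

For real $r$, define a functional on the reserved variables by
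$$\mathcal G_r[x_X]=\prod_{j=0}^{|X|-1}\frac{r-j}{n_0-j}.$$
A direct computation shows that it satisfies the constraint that these variables sum to $r$. Grigoriev [Gri01] proved that its moment matrix
$$M(r)=\big(\mathcal G_r[x_{X\cup Y}]\big)_{|X|,|Y|\le D}$$
is positive semidefinite for $D-1<r<n_0-D+1$.

Define $\tilde{\mathbb E}$ by first applying $\mathcal G_r$ with $r=k-\sum_{v\in V_0}x_v$, and then applying $\mathcal L$. The cardinality constraint then holds exactly.

To check positivity, put $r_0=k-\kappa|V_0|=\kappa n_0+O(1)$. For large $N$, the matrix $M(r)$ is positive semidefinite on the interval $(r-r_0)^2\le C_0N$. Its entries have degree at most $2D$ in $r$. The matrix Markov–Lukács theorem [DS02] states that such a matrix polynomial has a representation
$$M(r)=\sum_iR_i(r)^{\mathsf T}R_i(r)+\big(C_0N-(r-r_0)^2\big)\sum_iR_i'(r)^{\mathsf T}R_i'(r),$$
where the $R_i$ and $R_i'$ are matrix polynomials of degree at most $D$.

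Hence, for $\deg p\le D$, the quantity $\tilde{\mathbb E}p^2$ is a sum of terms $\mathcal Lq^2$ and $\mathcal L[(C_0N-(r-r_0)^2)q^2]$ with $\deg q\le2D$. Since $r_0-r=\sum_{v\in V_0}(x_v-\kappa)$, all these terms are nonnegative by (5).

Thus $\tilde{\mathbb E}$ is feasible, and it depends only on $G_0$. The retained edges satisfy (15) up to the error $\delta$. All other edges of $G$ contribute nonnegatively. Therefore
$$\frac{\tilde{\mathbb E}\langle x,Ax\rangle}{k}\ge(b-o(1))\Big(\kappa+\frac{s-o(1)}{\sqrt b}\Big)=\kappa b+(s-o(1))\sqrt b .$$
This proves part (a). ∎

### B.4 Upper bounds on the value

Let $t=|S|^{-1}\sum_{i\in S}x_i$ and $\beta=\tilde{\mathbb E}t^2$. Positivity and (2) give
$$\mathrm{Ov}^2\le\beta\le\mathrm{Ov}\le1.\tag{16}$$

**Lemma B.2.** *With high probability, every feasible point of level $D\ge2$ satisfies*
$$\mathrm{Val}\le\sqrt\lambda\,\beta+2(1-\beta)+o(1).\tag{17}$$
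*If $2\le m<\infty$, $\kappa b^{m/2}\to0$ and $D\ge b^{m+1}$, it also satisfies*
$$\mathrm{Val}\le\sqrt\lambda\,\mathrm{Ov}+\sqrt{\lambda_m}\,(1-\mathrm{Ov})+o(1).\tag{18}$$

*Proof.* We use $A\le A_0+A_1$ entrywise, and $|S|=k+o_N(N)$. A family of edges oriented with out-degrees at most three contributes at most $6k$ to the objective, because $\tilde{\mathbb E}x_ix_j\le\tilde{\mathbb E}x_i$.

*The planted edges.* Apply Lemma B.1 to $G_1$, whose average degree on $S$ tends to $\bar c$. This gives
$$\tilde{\mathbb E}\langle x,A_1x\rangle\le k\big(\bar c\beta+O(\sqrt{\bar c})\big)=k\sqrt b\,\big(\sqrt\lambda\,\beta+o(1)\big).\tag{19}$$

*Background edges meeting $S$.* Let $d_S(j)$ be the number of $G_0$-neighbors of $j$ in $S$, and put $w_j=d_S(j)-\kappa b$. The law of large numbers gives $N^{-1}\sum_jw_j^4\to\kappa b+3\kappa^2b^2$ in probability. By Hölder's inequality, every $z\in[0,1]^N$ with $\sum_jz_j\le2k$ satisfies
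$$\sum_j|w_j|z_j\le Ck\,(b+\kappa b^2)^{1/4}=o(k\sqrt b).\tag{20}$$

*Proof of (17).* Let $Z=(A_0)_U-\frac bN\mathbf 1_U\mathbf 1_U^{\mathsf T}$, extended by zero outside $U$. Lemma B.1 gives
$$\tilde{\mathbb E}\langle x,A_0x\rangle\le\tilde{\mathbb E}\langle x,Zx\rangle+\kappa bk+6k.$$
Write $x=t\mathbf 1_S+y$. Then $\tilde{\mathbb E}\|y\|^2=k-|S|\beta$, and
$$\langle x,Zx\rangle=\langle y,Zy\rangle+2t\langle x,Z\mathbf 1_S\rangle-t^2\langle\mathbf 1_S,Z\mathbf 1_S\rangle.\tag{21}$$

On $U$, the vector $Z\mathbf 1_S$ differs from $w$ in $\ell^1$ norm by at most $\sum_{i\in S\cap B}(\deg_{G_0}i+b)+o_N(N)$. This is $o(k)$ with high probability, because $S$ is independent of $G_0$.

Apply (20) with $z_j=\tilde{\mathbb E}[tx_j]$ and with $z=\mathbf 1_S$. It follows that the last two terms of (21) contribute $o(k\sqrt b)$. The first term contributes at most $(2+o(1))\sqrt b\,(k-|S|\beta)$. Together with (19), this proves (17).

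*Proof of (18).* Take $s,p,q,f,g$ from Lemma 3.2. All distances below are measured in the subgraph of $G_0$ induced by $U$, whose adjacency matrix we denote by $A_U$. For $x\in\{0,1\}^N$, let
$$X=\{i\in U\setminus S:\ x_i=1\}.$$
For $u\in U$ at distance $j$ from $X$, put
$$\hat f(u)=f_jb^{-j/2},\qquad\hat g(u)=g_jb^{-j/2}.$$
Both are zero at infinite distance. For large $b$, both are nonincreasing in the distance.

A vertex at distance $j\ge1$ has a neighbor at distance $j-1$. Its other $(1+o(1))b$ neighbors are at distance at most $j+1$. Hence, for $1\le j\le q$,
$$\frac{(A_U\hat f)(u)}{\sqrt b}\ge b^{-j/2}\big(f_{j-1}+f_{j+1}-o(1)\big).$$
If $u\in X$ has $d_X(u)$ neighbors in $X$, then
$$\frac{(A_U\hat f)(u)}{\sqrt b}\ge(1-o(1))f_0\frac{d_X(u)}{\sqrt b}+f_1-o(1).$$
By Lemma 3.2, for every $u$ and every $x$,
$$\frac{\hat g(u)(A_U\hat f)(u)}{\sqrt b}\ge(2-o(1))\hat g(u)^2+f_0g_0\mathbf 1_X(u)\Big[(1-o(1))\frac{d_X(u)}{\sqrt b}-s\Big].$$
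The same inequality holds with $\hat f$ and $\hat g$ exchanged.

Each of these inequalities involves only the variables in a ball of radius $q+1\le m$. There are at most $D$ such variables, so by (2) the inequalities hold under $\tilde{\mathbb E}$. Sum over $u$ and average the two versions. Writing $\mathcal N=\tilde{\mathbb E}(\|\hat f\|^2+\|\hat g\|^2)$, we obtain
$$\frac{\tilde{\mathbb E}\langle\hat g,A_U\hat f\rangle}{\sqrt b}\ge(1-o(1))\mathcal N+f_0g_0\,\tilde{\mathbb E}\Big[(1-o(1))\frac{\langle\mathbf 1_X,A_U\mathbf 1_X\rangle}{\sqrt b}-s|X|\Big].\tag{22}$$

On the other hand, $\frac12\|Z\|(\|\hat f\|^2+\|\hat g\|^2)-\langle\hat g,Z\hat f\rangle$ is a positive semidefinite quadratic form in polynomials of degree at most $D$. Therefore
$$\frac{\tilde{\mathbb E}\langle\hat g,A_U\hat f\rangle}{\sqrt b}\le(1+o(1))\mathcal N+\frac{\sqrt b}N\sum_{u,u'}\tilde{\mathbb E}\big[\hat f(u)\hat g(u')\big].\tag{23}$$

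For $i=1,2$ we have the pointwise bound
$$\hat f(u)^i\le C\sum_{v:\ \operatorname{dist}(u,v)\le p}x_v\,b^{-i\operatorname{dist}(u,v)/2},$$
and the same bound for $\hat g$ with $q$ in place of $p$. These bounds, and the product of the two bounds with $i=1$, hold under $\tilde{\mathbb E}$ by (2). Spheres of radius $j\le q$ have $O(b^j)$ vertices. Thus $\mathcal N\le Ck$, and the last term of (23) is at most
$$C\,\frac{\sqrt b}N\,b^{(p+q)/2}k^2\le C\kappa b^{m/2}k=o(k).$$

Comparing (22) with (23), and using $\tilde{\mathbb E}|X|\le k-|S|\,\mathrm{Ov}$, gives
$$\tilde{\mathbb E}\langle\mathbf 1_X,A_U\mathbf 1_X\rangle\le k\sqrt b\,\big(s(1-\mathrm{Ov})+o(1)\big).$$

Every other edge of $G_0$ meets $B$ or $S$. These edges contribute at most $6k+2\sum_jd_S(j)\,\tilde{\mathbb E}x_j$. This is $o(k\sqrt b)$ by (20), since $\kappa b\to0$. Adding (19) and using $\beta\le\mathrm{Ov}$ proves (18). ∎

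In regime $\infty$ with $D\ge2^b$, inequality (18) holds for every finite $m\ge 2$. Since $\lambda_m\to1$, it also holds for $m=\infty$.

### B.5 Proof of Theorem 1(b), (c) and (d)

Add or remove $o_N(N)$ vertices from $S$, without looking at the edges, to obtain a set of size $k$. Evaluation at this set is a feasible point, and it has $\mathrm{Val}=\sqrt\lambda-o(1)$ with high probability. Together with part (a), this shows that every maximizer satisfies
$$\mathrm{Val}\ge\max(\sqrt\lambda,\sqrt{\lambda_m})-o(1).\tag{24}$$

Suppose that $\lambda<\lambda_m$. Then (17) and (24) give
$$(2-\sqrt\lambda)\,\beta\le2-\sqrt{\lambda_m}+o(1).$$
By (16), this is the first assertion of (b). For $m=1$ it already gives $\mathrm{Ov}=o(1)$. For $m\ge2$ and $D\ge D_m$, (18) and (24) give $(\sqrt{\lambda_m}-\sqrt\lambda)\,\mathrm{Ov}\le o(1)$. This proves (b).

Suppose that $\lambda>\lambda_m$ and $D\ge D_m$. For $m=1$, (17) and (24) give $(\sqrt\lambda-2)(1-\beta)\le o(1)$, and we have $\mathrm{Ov}\ge\beta$. For $m\ge2$, (18) and (24) give $(\sqrt\lambda-\sqrt{\lambda_m})(1-\mathrm{Ov})\le o(1)$. This proves (c).

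Finally, (17) for $m=1$ and (18) for $m\ge2$ give the upper bound that matches (24). This proves (d). ∎
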